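\documentclass[a4paper]{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb}

\parskip\smallskipamount

\let\set\mathbb
\def\<#1>{\langle#1\rangle}
\def\rk{\operatorname{rk}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Partial matrix multiplication and the characteristic]{For partial matrix multiplication, characteristic 2 can provably be the cheapest, and so can any other}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We present two sparse matrices for which 35 specified entries of the product can be computed with 53 multiplications in characteristic~2, while every bilinear scheme over a field of any other characteristic needs~54. More generally, we determine all the ways in which the rank of such a partial matrix product over algebraically closed fields can vary with the characteristic.
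\end{abstract}

\maketitle

\section{Introduction}

Strassen's algorithm~\cite{strassen} works over every ring, but some of its recent successors do not. Fawzi et al.~\cite{fawzi} multiply $4\times4$-matrices with 47 multiplications, and Kauers and Moosbauer~\cite{km} gave a second such scheme along with one for $5\times5$-matrices that takes~95. All of these were given for characteristic~2. For $n=5$, the advantage has since disappeared, as 93 multiplications suffice over any field~\cite{mp}. For $n=4$ it persists, the best bound we know of in characteristic~0 being~48~\cite{alphaevolve,dps}. It can be shown that particular schemes do not lift to~$\set Q$~\cite{flip}, but this leaves open whether other schemes of the same length exist there. For $n=3$, a recent preprint~\cite{tomar} finds that $\set Z_2$ offers no improvement on the 23 multiplications that suffice over every ring. We are not aware of any matrix product for which characteristic~2 has been proved to be cheaper than the other characteristics.

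Can it be cheaper, and if so, is there anything special about the prime~2? We answer both questions for \emph{partial} matrix products. A \emph{pattern}~$P$ declares some entries of two matrices $A$ and $B$ to be zero, the others being distinct variables, and it specifies which entries of $C=AB$ are wanted. Such problems go back to Bini et al.~\cite{bini} and Sch\"onhage~\cite[Sect.~8]{schoenhage}; see also~\cite{vrana}. A \emph{scheme} over a field~$K$ is a list of products, each of a linear form in~$A$ and a linear form in~$B$, whose $K$-span contains the wanted entries. The \emph{rank} $\rk_K(P)$ is the length of a shortest scheme.

\begin{theorem}\label{thm:53}
There is a pattern $P$ for multiplying a $14\times8$-matrix by an $8\times8$-matrix such that $\rk_K(P)=53$ for every field $K$ of characteristic~$2$ and $\rk_K(P)=54$ for every other field.
\end{theorem}

\begin{theorem}\label{thm:all}
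Let $\delta$ be an integer-valued function on the primes that vanishes at all but finitely many of them, and put $\delta(0)=0$. Then there are a pattern $P$ and a number $r$ such that
\[
 \rk_K(P)=r+\delta(\operatorname{char}K)
\]
for every field~$K$. Conversely, every pattern satisfies such a formula for all algebraically closed fields~$K$.
\end{theorem}

Both statements follow from an exact rank formula for a family of patterns (Theorem~\ref{thm:formula}). Our patterns have zeros in both factors as well as unwanted entries in the product. We make no claim about full formats such as $4\times4$, about algorithms that exploit commutativity, or about the exponent of matrix multiplication.

The closest earlier results concern arbitrary tensors. H\aa stad~\cite{hastad} proved that tensor rank is NP-hard, and Shitov~\cite{shitov} and Schaefer and \v Stefankovi\v c~\cite{ss} showed that it can encode any system of polynomial equations. Like the latter two papers, we pass through a matrix completion problem. However, they are free to design the slices of their tensors, whereas we may only delete variables from the matrix multiplication tensor. Our completion problem is Haemers' minrank~\cite{haemers}, in the form used in index coding. Its connection with matroids~\cite{esg} and its dependence on the characteristic~\cite{ls} are known. What is new is that it determines the rank of a partial matrix product exactly.

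\section{Multiplication of Sparse $14\times8$ and $8\times8$ Matrices}\label{sec:53}

Consider
\[
A=\begin{pmatrix}
x_1&s_1&&\\ \vdots&&\ddots&\\ x_7&&&s_7\\
u_1&u'_1&&\\ \vdots&&\ddots&\\ u_7&&&u'_7
\end{pmatrix},\qquad
B=\begin{pmatrix}
y&v_1&\cdots&v_7\\ t_1&v'_1&&\\ \vdots&&\ddots&\\ t_7&&&v'_7
\end{pmatrix},
\]
where blank entries are zero. With indices read modulo~7, we want the entries
\[
x_kv_k+s_kv'_k,\qquad u_kv_k+u'_kv'_k,\qquad u_ky+u'_kt_k,\qquad x_{k+1}v_k,\qquad x_{k+3}v_k
\]
of $AB$, for $k=1,\dots,7$. The standard algorithm spends 56 multiplications on them.

For any linear form $z_k$ in the~$x_i$, define the following products. They are six of the seven products in Winograd's variant of Strassen's algorithm~\cite[Sect.~4.6.4]{knuth}.
\[
\begin{array}{c|c|c}
 &\text{left factor}&\text{right factor}\\\hline
m_{k,0}&z_k&y\\
m_{k,1}&u_k+u'_k-z_k&y-v_k+v'_k\\
m_{k,2}&u_k+u'_k&v_k-y\\
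m_{k,3}&z_k-u_k&v'_k-v_k\\
m_{k,4}&s_k+z_k-u_k-u'_k&v'_k\\
m_{k,5}&u'_k&y-v_k+v'_k-t_k
\end{array}
\]
Over every ring, they satisfy
\begin{equation}\label{eq:winograd}
\begin{aligned}
z_kv_k+s_kv'_k&=m_{k,0}+m_{k,1}+m_{k,2}+m_{k,4},\\
u_kv_k+u'_kv'_k&=m_{k,0}+m_{k,1}+m_{k,2}+m_{k,3},\\
u_ky+u'_kt_k&=m_{k,0}+m_{k,1}+m_{k,3}-m_{k,5}.
\end{aligned}
\end{equation}
We choose $z_k=x_k+x_{k+1}+x_{k+3}$. The first line then differs from a wanted entry by $x_{k+1}v_k+x_{k+3}v_k$, and these two products are wanted anyway. In characteristic~2 we have
\[
z_{k+4}=z_k+z_{k+1}+z_{k+2},
\]
so four of the products $m_{k,0}$ determine the other three. This gives a scheme with $4+35+14=53$ multiplications, valid over every ring of characteristic~2, commutative or not.

\section{Multiplication with Other Patterns}

A \emph{system} $S$ on $\ell$ letters consists of $n$ \emph{rules} $(i_k,N_k)$, $k=1,\dots,n$, where $i_k\in\{1,\dots,\ell\}$ and $N_k\subseteq\{1,\dots,\ell\}\setminus\{i_k\}$. A \emph{solution} over $K$ is a list of vectors $w_1,\dots,w_\ell$ in some $K$-vector space such that
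\[
w_{i_k}\in\<w_j:j\in N_k>\qquad(k=1,\dots,n).
\]
Its \emph{dimension} is that of $\<w_1,\dots,w_\ell>$. Let $d_K(S)$ be the largest dimension of a solution, and let $D=|N_1|+\dots+|N_n|$.

The pattern $P_S$ is defined as follows. The rows of $A$ are numbered $1,\dots,\ell+n$. The columns of $A$ and the rows and columns of $B$ are numbered $0,\dots,n$. The nonzero entries are
\begin{alignat*}4
a_{i,0}&=x_i,\qquad& a_{i_k,k}&=s_k,\qquad& a_{\ell+k,0}&=u_k,\qquad& a_{\ell+k,k}&=u'_k,\\
b_{0,0}&=y,& b_{k,0}&=t_k,& b_{0,k}&=v_k,& b_{k,k}&=v'_k,
\end{alignat*}
for $i=1,\dots,\ell$ and $k=1,\dots,n$. For each $k$, the wanted entries are
\begin{equation}\label{eq:wanted}
\begin{aligned}
c_{i_k,k}&=x_{i_k}v_k+s_kv'_k,\qquad& c_{\ell+k,k}&=u_kv_k+u'_kv'_k,\\
c_{\ell+k,0}&=u_ky+u'_kt_k,& c_{j,k}&=x_jv_k\quad(j\in N_k).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:formula}
For every system $S$ and every field~$K$, we have $\rk_K(P_S)=5n+D+\ell-d_K(S)$.
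\end{theorem}

Put $X_k=\<x_j:j\in N_k>$, and call a subspace $L\subseteq\<x_1,\dots,x_\ell>$ \emph{admissible} if $x_{i_k}\in L+X_k$ for all~$k$. A list $w_1,\dots,w_\ell$ is a solution if and only if the kernel of the linear map $x_i\mapsto w_i$ is admissible. Every subspace is such a kernel, so
\[
\mu:=\ell-d_K(S)
\]
is the smallest dimension of an admissible space. This is the usual duality between index codes and storage codes~\cite{mazumdar}.

For the upper bound in Theorem~\ref{thm:formula}, take an admissible $L$ of dimension~$\mu$ and choose $z_k\in L\cap(x_{i_k}+X_k)$. Multiplying a basis of $L$ by $y$ yields all the $m_{k,0}$ with $\mu$ multiplications. Add the $5n$ products $m_{k,1},\dots,m_{k,5}$ and the $D$ products $x_jv_k$ with $j\in N_k$. By~\eqref{eq:winograd}, their span contains the entries~\eqref{eq:wanted}.

\section{Optimality of the Schemes}

We prove the lower bound by the substitution method; see~\cite{bcs} for background. Fix a field~$K$. All bilinear forms are in two disjoint sets of variables, called left and right. A \emph{product} is a nonzero form $ab$ with a left linear form~$a$ and a right linear form~$b$. A \emph{cover} of a space $H$ of bilinear forms is a space that contains $H$ and is spanned by products. Let $\rk(H)$ be the smallest dimension of a cover. The rank of a pattern is thus the rank of the span of its wanted entries.

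A \emph{substitution} replaces left variables by left linear forms and right variables by right linear forms. It maps a cover of $H$ to a cover of the image of~$H$. If it annihilates $j$ linearly independent elements of the cover, the dimension drops by at least~$j$. In particular, a variable that occurs in a cover occurs in a factor of one of its products, and we can \emph{eliminate} it: we replace it by the linear form in the other variables that makes this factor zero, and the dimension drops by at least one.

The first lemma replaces the entries belonging to one rule by simpler forms, whatever else is being computed.

\begin{lemma}\label{lem:one}
Let $X$ and $Y$ be the spaces of linear forms in some left and right variables, and let $H$ be a space of bilinear forms in these variables. Let $N\subseteq X$ be a subspace, $x\in X\setminus N$, and $y\in Y\setminus\{0\}$. With new left variables $s,u,u',e$ and new right variables $t,v,v',f$, put
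\begin{align*}
G&=\<xv+sv',\ uv+u'v',\ uy+u't>+Nv,\\
G(z,\kappa)&=\<ev+(e+z)f,\ e(y+\kappa v)>+Nv.
\end{align*}
Then there are $z\in x+N$ and $\kappa\in K$ with $\rk(H+G)\ge3+\rk(H+G(z,\kappa))$.
\end{lemma}

\begin{proof}
Let $r=\rk(H)$, $d=\dim N$, $U=\<u,u'>$, and $V=\<v,v'>$. For all $z$ and $\kappa$ we have $\rk(H+G(z,\kappa))\le r+d+3$. We may therefore assume that $\rk(H+G)\le r+d+5$.

Take a smallest cover of $H+G$, not involving $e$ or~$f$, and eliminate first $s$ and then~$t$. We get a space $\Pi$ that is spanned by products, satisfies
\[
\dim\Pi\le\rk(H+G)-2\le r+d+3,
\]
and contains $H$, $Nv$, and
\[
g_1=xv+\xi v',\qquad g_2=uv+u'v',\qquad g_3=uy+u'\eta
\]
for certain $\xi\in X+U$ and $\eta\in Y+V$.

\emph{Step 1: the elements of $\Pi$ that vanish at $v=v'=0$.}
The coefficients of $v$ show that the space $W=\<g_1,g_2>+Nv$ has dimension $d+2$. Its elements vanish at $v=v'=0$. The form $g_3$ does not, because its coefficient of $u$ is~$y$. Hence $W+\<g_3>$ has dimension $d+3$. Setting $u=u'=v=v'=0$ annihilates this space and maps $\Pi$ onto a cover of~$H$, which has dimension at least~$r$. So the kernel of this map on $\Pi$ is exactly $W+\<g_3>$. It follows that $W$ consists of all the elements of $\Pi$ that vanish at $v=v'=0$.

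\emph{Step 2: the products outside~$W$.}
Setting $v=v'=0$ maps $\Pi$ onto a cover of $H$ of dimension at most $r+1$, and every product $ab\in\Pi$ with $b\notin V$ has a nonzero image. Suppose that two of these products had left factors that are linearly independent modulo~$X$. Their images would be linearly independent, and we could annihilate both by substituting elements of $X$ for $u$ and~$u'$. This would leave a cover of $H$ of dimension at most $r-1$, which is impossible.

Consequently there is a nonzero linear map $\psi\colon X+U\to K$ that vanishes on $X$ and on the left factors of all these products. For a bilinear form~$h$, let $\psi(h)\in Y+V$ be obtained by applying $\psi$ to the left variables. By Step~1, every product $h\in\Pi$ with $\psi(h)\ne0$ belongs to~$W$.

\emph{Step 3: the products with $\psi(h)\ne0$.}
Such products exist in~$\Pi$, because $\psi(g_2)\ne0$. Each of them can be written as
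\[
h=\alpha g_1+\beta g_2+\nu v=(\alpha x+\nu+\beta u)v+(\alpha\xi+\beta u')v'
\]
with $\alpha,\beta\in K$ and $\nu\in N$. If $\alpha=0$, then $\psi(h)\ne0$ forces $\beta\ne0$. The coefficients of $v$ and $v'$ are then linearly independent, which cannot happen for a product. So we can scale $h$ to have $\alpha=1$. Put $z=x+\nu$, which is nonzero because $x\notin N$. Since $h$ is a product, there is a $\lambda\in K$ with
\[
h=(z+\beta u)(v+\lambda v'),\qquad \xi=\lambda z+\lambda\beta u-\beta u'.
\]
From $\psi(h)\ne0$ we get $\beta\ne0$ and $\psi(u)\ne0$. The second equation now shows that $\beta$ and $\lambda$ are determined by~$\xi$, so they are the same for all such~$h$. As $\Pi$ is spanned by products, we conclude that
\[
\psi(\Pi)=\<v+\lambda v'>.
\]
Normalize $\psi(u)=1$. Applying $\psi$ to $g_2$ gives $\psi(u')=\lambda$, and applying it to $g_3$ gives
\begin{equation}\label{eq:eta}
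y+\lambda\eta=-\kappa(v+\lambda v')
\end{equation}
for some $\kappa\in K$. Because $y\notin V$, this implies $\lambda\ne0$.

\emph{Step 4: removing a third product.}
Fix one product $h$ as in Step~3, together with its~$z$. Put
\[
e=\beta(u-u'/\lambda),\qquad f=-(v+\lambda v').
\]
Then $u,e$ is a basis of $U$ and $v,f$ is a basis of~$V$, and we use these as variables. Using~\eqref{eq:eta} for the last equation, we find
\[
h=-(z+\beta u)f,\qquad \beta g_2=ev+(e-\beta u)f,\qquad \beta(g_3+\kappa g_2)=e(y+\kappa v).
\]
Substituting $-z/\beta$ for $u$ while keeping $e$ fixed annihilates $h$ and maps $\Pi$ onto a cover of $H+G(z,\kappa)$. The dimension of this cover is at most $\dim\Pi-1\le\rk(H+G)-3$.
\end{proof}

The second lemma treats the simplified forms of all the rules at once.

\begin{lemma}\label{lem:all}
Let $z_k\in x_{i_k}+X_k$ and $\kappa_k\in K$ for $k=1,\dots,n$. With new left variables $e_k$ and new right variables~$f_k$, let
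\[
H'=\sum_{k=1}^n\Bigl(\<e_kv_k+(e_k+z_k)f_k,\ e_k(y+\kappa_kv_k)>+X_kv_k\Bigr).
\]
Then $\rk(H')\ge2n+D+\mu$.
\end{lemma}

\begin{proof}
Take a smallest cover of $H'$ in the variables $x_i,e_k,y,v_k,f_k$, and eliminate $f_1,\dots,f_n$ one after the other. This is possible because the form $e_kv_k+(e_k+z_k)f_k$ remains unchanged until it is the turn of~$f_k$. The resulting space has dimension at most $\rk(H')-n$. It contains $e_k(y+\kappa_kv_k)$, $X_kv_k$, and
\[
h_k=e_kv_k+(e_k+z_k)\eta_k
\]
for all $k$, with certain $\eta_k\in\<y,v_1,\dots,v_n>$.

Let $I$ be the set of those $k$ for which neither $y$ nor $v_k$ occurs in~$\eta_k$. The forms $h_k$ and $x_jv_k$ with $k\in I$ and $j\in N_k$ are linearly independent. Indeed, the $x_jv_k$ are distinct monomials, and $e_k$ occurs only in~$h_k$, where its coefficient is $v_k+\eta_k\ne0$. All these forms are annihilated when we substitute $e_k=-z_k$ and $v_k=0$ for every $k\in I$. We obtain a space~$\Pi$, spanned by products, with
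\[
\dim\Pi\le\rk(H')-n-\sum_{k\in I}(1+|N_k|).
\]
For $k\in I$, it contains $z_ky$, since $e_k(y+\kappa_kv_k)$ is mapped to $-z_ky$. For $k\notin I$, it contains $e_kv_k+(e_k+z_k)\eta'_k$, where the image $\eta'_k$ of $\eta_k$ still involves $y$ or~$v_k$.

The products $e_k(y+\kappa_kv_k)$ and $x_jv_k$ with $k\notin I$ and $j\in N_k$ belong to $\Pi$ and are linearly independent. Extend them to a basis of $\Pi$ by further products. The number of these further products is at most $\rk(H')-2n-D$. Now set all the remaining $e_k$ to zero, and let $L\subseteq\<x_1,\dots,x_\ell>$ be the span of the images of the left factors of the further products. The image of $\Pi$ is contained in
\[
Ly+\sum_{k\notin I}(L+X_k)v_k.
\]
It contains $z_ky$ for $k\in I$ and $z_k\eta'_k$ for $k\notin I$. Comparing coefficients of $y$ or of $v_k$ shows that $z_k\in L+X_k$ for every~$k$. Thus $L$ is admissible, and $\mu\le\dim L\le\rk(H')-2n-D$.
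\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Only the lower bound remains to be shown. The variables $s_k,u_k,u'_k,t_k,v_k,v'_k$ occur only in the entries~\eqref{eq:wanted} of the $k$th rule. We can therefore apply Lemma~\ref{lem:one} for $k=1,\dots,n$ in turn, with $x=x_{i_k}$ and $N=X_k$, taking for $H$ the span of the current forms of all the other rules. This leads to a space $H'$ as in Lemma~\ref{lem:all} with
\[
\rk_K(P_S)\ge3n+\rk(H')\ge5n+D+\mu.\qedhere
\]
\end{proof}

\section{Multiplication in Different Characteristics}

It remains to choose suitable systems. Note that a solution stays a solution when its vectors are multiplied by nonzero scalars, or when a linear map is applied to all of them.

\begin{proof}[Proof of Theorem~\ref{thm:53}]
The pattern of Section~\ref{sec:53} belongs to the system $S$ with the rules
\[
w_k\in\<w_{k+1},w_{k+3}>\qquad(k\in\set Z_7),
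\]
one for each line of the Fano plane. By Theorem~\ref{thm:formula}, its rank is $56-d_K(S)$.

In any solution, the span of $w_1,w_2,w_3$ successively contains $w_0,w_6,w_5,w_4$. So $d_K(S)\le3$, and by cyclic symmetry any three consecutive vectors span all the others. The same holds for $w_0,w_3,w_5$, whose span contains $w_4$ and~$w_2$.

Suppose that a solution has dimension~3. Then these triples and their cyclic shifts are bases, so any two of the seven vectors are linearly independent. Both coefficients in each rule are therefore nonzero, and after rescaling we have
\[
w_0=w_1+w_3,\qquad w_6=w_0+w_2,\qquad w_5=w_6+\alpha w_1,\qquad w_4=w_5+\beta w_0.
\]
In the basis $w_1,w_2,w_3$, this says that $w_6=(1,1,1)$, $w_5=(1+\alpha,1,1)$, and $w_4=(1+\alpha+\beta,1,1+\beta)$. The rules $w_2\in\<w_3,w_5>$ and $w_1\in\<w_2,w_4>$ hold together exactly if $\alpha=\beta=-1$. The last rule, $w_3\in\<w_4,w_6>$, then reads
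\[
(0,0,1)\in\<(-1,1,0),(1,1,1)>,
\]
which is true if and only if $2=0$ in~$K$. In that case the displayed vectors do form a solution. Hence $d_K(S)=3$ if and only if $\operatorname{char}K=2$.

Over every field, $w_1=w_4=w_5=(1,0)$, $w_0=w_3=w_6=(0,1)$, $w_2=(0,0)$ is a solution. So $d_K(S)=2$ in all other characteristics.
\end{proof}

For the other primes we use a configuration of Lazarson~\cite{lazarson}. Given an integer $q\ge2$, consider the following rules for vectors $\mathbf a_0,\dots,\mathbf a_q,\mathbf b_0,\dots,\mathbf b_q,\mathbf c$, where $i$ runs through $0,\dots,q$:
\begin{equation}\label{eq:laz}
\mathbf c\in\<\mathbf a_0,\dots,\mathbf a_q>,\qquad
\mathbf a_i\in\<\mathbf c,\ \mathbf a_j:j\ne i>,\qquad
\mathbf b_i\in\<\mathbf a_j:j\ne i>,\qquad
\mathbf c\in\<\mathbf a_i,\mathbf b_i>.
\end{equation}
The system $S_q^-$ has the additional rule $\mathbf b_0\in\<\mathbf b_1,\dots,\mathbf b_q>$. The system $S_q^+$ has instead the additional rule $\mathbf a_0\in\<\mathbf b_0,\dots,\mathbf b_q>$.

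\begin{lemma}\label{lem:laz}
If $q=0$ in~$K$, then $d_K(S_q^-)=q+1$ and $d_K(S_q^+)=q$. Otherwise, $d_K(S_q^-)=q$ and $d_K(S_q^+)=q+1$.
\end{lemma}

\begin{proof}
Every solution of~\eqref{eq:laz} is spanned by the~$\mathbf a_i$, so its dimension is at most $q+1$. Suppose that the $\mathbf a_i$ are linearly independent. By the second group of rules, all coordinates of $\mathbf c$ in this basis are nonzero, so we may assume that $\mathbf c=\mathbf a_0+\dots+\mathbf a_q$. The last two groups then force $\mathbf b_i=\mathbf c-\mathbf a_i$, up to nonzero factors. Conversely, these vectors satisfy~\eqref{eq:laz}.

The coordinate matrix of the $\mathbf b_i$ has zeros on the diagonal and ones elsewhere, so its determinant is~$\pm q$. If $q\ne0$ in~$K$, the $\mathbf b_i$ form a basis. Then the additional rule of $S_q^+$ holds and that of $S_q^-$ fails. If $q=0$ in~$K$, then $\mathbf b_0+\dots+\mathbf b_q=q\,\mathbf c=0$, so the rule of $S_q^-$ holds. The rule of $S_q^+$ fails in this case, because every $\mathbf b_i$ has coordinate sum zero and $\mathbf a_0$ does not.

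Whenever the additional rule fails, we get a solution of dimension $q$ by passing to the quotient modulo the vector on its left-hand side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
If systems on disjoint sets of letters are joined, the numbers $n$, $D$, and $\ell$ add up. So does~$d_K$, because the dimension of a joint solution is at most the sum of the dimensions of its parts, and a direct sum attains this bound. By Theorem~\ref{thm:formula}, the ranks of the patterns add up as well.

Join $|\delta(p)|$ copies of $S_p^-$ for every prime $p$ with $\delta(p)<0$, and $\delta(p)$ copies of $S_p^+$ for every prime $p$ with $\delta(p)>0$. By Lemma~\ref{lem:laz}, the resulting pattern has the required rank. If $\delta=0$, take the product of two $1\times1$-matrices.

For the converse, note that the schemes of a given length for a given pattern are the solutions of a finite system of polynomial equations with integer coefficients. By the Lefschetz principle, its solvability over an algebraically closed field depends only on the characteristic, and it is the same in characteristic~$p$ as in characteristic~0 for all but finitely many~$p$. Apply this to the lengths $r=\rk_{\set C}(P)$ and $r-1$ to see that $\delta$ has finite support.
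\end{proof}

The additivity used here also shows that the saving need not become negligible for large patterns. Joining $j$ copies of the Fano system gives rank $53j$ in characteristic~2 and rank $54j$ otherwise. In the same way, copies of $S_p^-$ save a fixed fraction of the multiplications in characteristic~$p$, the fraction depending only on~$p$.

We close with two consequences for the search for schemes over~$\set Z_2$. The first says that Hensel lifting, as used in~\cite{flip}, can succeed for any prescribed number of steps even though there is nothing to be found in characteristic~0.

\begin{corollary}
For every $j\ge1$ there is a pattern with an optimal scheme over $\set Z_2$ that lifts to $\set Z/2^j\set Z$, although no field of characteristic other than~$2$ admits a scheme of the same length.
\end{corollary}

\begin{proof}
Take $S_q^-$ with $q=2^j$, and let $R=\set Z/q\set Z$. The unit vectors $\mathbf a_i\in R^{q+1}$, their sum~$\mathbf c$, and $\mathbf b_i=\mathbf c-\mathbf a_i$ satisfy all the rules over~$R$. The kernel $L$ of the corresponding map $R^\ell\to R^{q+1}$ is free of rank $\ell-q-1$, because the $\mathbf a_i$ form a basis. Our construction of schemes therefore works over $R$ and gives length $5n+D+\ell-q-1$. By Theorem~\ref{thm:formula} and Lemma~\ref{lem:laz}, this is the rank in characteristic~2, and it is one less than the rank in any other characteristic.
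\end{proof}

\begin{corollary}
For every fixed finite field~$K$, it is NP-complete to decide whether $\rk_K(P)\le r$, given a pattern~$P$ and a number~$r$.
\end{corollary}

\begin{proof}
An optimal scheme is no longer than the standard algorithm and can be checked in polynomial time. For hardness, take a graph and introduce one rule for each vertex~$k$, with $i_k=k$ and with the neighbors of $k$ as~$N_k$. Then $\mu$ is the minrank of the graph, that is, the smallest rank of a matrix with ones on the diagonal and zeros at all pairs of distinct non-adjacent vertices. Peeters~\cite{peeters} proved that over any fixed finite field it is NP-complete to decide whether this number is at most~3. By Theorem~\ref{thm:formula}, that is the case if and only if $\rk_K(P_S)\le5n+D+3$.
\end{proof}

We do not know whether Theorem~\ref{thm:all} remains true if all entries of $AB$ are wanted.

\end{document}
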